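\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\dist}{dist}

\title{A Folk Theorem for Semi-Lagrangian Approximations of Differential Games with Separate Control Directions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the exact solutions, in pure stationary strategies, of the semi-Lagrangian discretization of a discounted $N$-player differential game on an invariant polyhedron, with time step $h$ and mesh size $k$. We assume that the dynamics are affine in the controls, that the players have separate control directions which together span the state space, and that no nontrivial combination of the payoffs is affine in the controls. Let $\rho$ be the discount rate, and let $V$ be any $C^1$ function such that, at every state, $\rho V$ is interior to the set of feasible and individually rational payoffs of the local game determined by $DV$. We prove that, whenever $h$ and $k/h$ are small, the scheme has a solution within $O(h)$ of $V$. Conversely, every uniform limit of solutions with $h\to0$ and $k^2/h\to0$ satisfies the corresponding closed inclusion where it is differentiable. This determines the interior of the set of $C^1$ limits of the scheme. In particular, the value function of a nondegenerate classical equilibrium is a first order limit, and so is every function close to it in $C^1$.
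\end{abstract}

\section{Introduction}

Markovian Nash equilibria are a central solution concept for noncooperative differential games \cite{Basar}, \cite{Dockner}. Their value functions are sought as solutions of a system of Hamilton-Jacobi-Bellman equations. This system can rarely be solved explicitly, and its time-dependent version is in general ill posed \cite{BressanShen}. In applications one therefore discretizes the game and solves the Bellman equations of the discrete model. For one player the semi-Lagrangian discretization has a unique solution, which converges to the value function \cite{Bardi}, \cite{FrutosNovo}. For several players it has been used in \cite{Cacace} and \cite{FrutosMartin}.

De Frutos, Gat\'on and Novo \cite{FGN} showed that an equilibrium of the discrete model is an $\epsilon$-Nash equilibrium of the differential game, provided that the Lipschitz constant of the discrete strategies is under control. Two questions remain. The first is whether the coupled discrete equations have a solution. A contraction argument gives the best reply of each player, but fixed point arguments in the manner of \cite{Fink} only give equilibria in mixed strategies, and the experiments in \cite{Cacace} suggest that both existence and uniqueness may fail. The second question is what the discrete value functions can converge to when nothing is assumed about the strategies.

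Our objective is to answer these questions for control-affine games in which the players have separate control directions that together span the state space, and in which no nontrivial combination of the payoffs is affine in the controls. The standard example is a game in which each player controls his or her own stock at a strictly convex cost. To a state $x$ and a matrix of gradients $P$ one associates a static game, the local game. The Hamilton-Jacobi-Bellman system requires $\rho V(x)$ to be a Nash payoff of the local game at $(x,DV(x))$, where $\rho$ is the discount rate. We show that the condition enforced by the scheme is much weaker. It is the inclusion
$$\rho V(x)\in\mathcal F(x,DV(x)),$$
where $\mathcal F$ is the set of feasible and individually rational payoffs of the local game. Let $h$ be the time step and $k$ the mesh size. Every uniform limit with $h\to0$ and $k^2/h\to0$ satisfies the inclusion at its points of differentiability. Our main result is the converse: if $V\in C^1$ satisfies the inclusion with the interior of $\mathcal F$, then for all small $h$ and $k/h$, on any triangulation, the scheme has an exact pure solution within $O(h)$ of $V$. The ratio $k/h$ may be kept fixed, and the discrete-time case $k=0$ is included.

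Within this class of games we obtain three consequences. The scheme has solutions converging to the value function of any classical equilibrium that satisfies a rank condition, and other solutions converging at the same rate to every function in a $C^1$ neighborhood of it. For separable payoffs with nonvanishing externalities and a large discount rate, the scheme has solutions, although no equilibrium of the differential game is assumed to exist. Finally, for the pollution game used as a test in \cite{FGN}, with a large enough cap on emissions, the scheme has solutions for every discount rate, and some of them converge to the players' worst-case values.

The inclusion is not new. For two-player games with terminal payoff, Averboukh \cite{Averboukh} showed that continuous functions satisfying its analogue are equilibrium values for strategies with an auxiliary memory variable, and he gave a smooth example that does not solve the Hamilton-Jacobi system. Other equilibria supported by memory are constructed in \cite{Tolwinski} and \cite{Peski}. What is new here is that the inclusion governs the exact solutions of a finite Bellman system, whose strategies have no memory. Multiplicity of Markovian equilibria was known in models with a scalar state, both in continuous time \cite{Tsutsui}, \cite{Jaakkola} and in discrete time \cite{Krusell}. Our proof borrows several ideas from repeated games: punishments that restart after each deviation \cite{Abreu}, mutual punishment when there are two players \cite{FM}, the use of a ball of continuation payoffs \cite{FLM}, and the coding of information by small changes in the actions \cite{Barlo}. The main additional task is to satisfy the Bellman equations exactly when only a bounded number of nodes can be reached in one step.

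Section 2 states the problem and the hypotheses. Section 3 proves the necessary condition on limits. Section 4 constructs the discrete equilibria and contains the main theorems. Section 5 treats two examples, and Section 6 discusses the scope of the results.

\section{Model problem and preliminaries}

There are $N\ge2$ players. Player $i$ chooses $u_i$ in a compact convex set $\U_i\subset\R^{m_i}$, $m_i\ge1$, with nonempty interior, in order to maximize
\begin{equation}\label{game}
\int_0^\infty f_i(x,u)e^{-\rho t}\,dt,\qquad\text{subject to}\quad \dot x=g(x,u),\quad x(0)=x_0.
\end{equation}
Here $\rho>0$ and $u=(u_i,u_{-i})\in\U=\U_1\times\dots\times\U_N$. The state lies in a compact polyhedron $\Omega\subset\R^n$, that is, a finite union of $n$-dimensional simplices. We write $f=(f_1,\dots,f_N)$, $M_g=\max|g|$ and $\one=(1,\dots,1)$, and $\mathbf e_i$ is the $i$th unit vector of $\R^N$. The space $C^1$ consists of the restrictions to $\Omega$ of continuously differentiable maps $\R^n\to\R^N$. We use the following hypotheses.

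\begin{enumerate}
\item[H1] The functions $f$ and $g$ are Lipschitz on $\Omega\times\U$. For all small $h>0$ we have $x+hg(x,u)\in\Omega$ for every $(x,u)\in\Omega\times\U$.
\item[H2] The dynamics are $g(x,u)=a(x)+\sum_iB_i(x)u_i$. For every $x$ the matrix $B(x)=[B_1(x)\cdots B_N(x)]$ has rank $n$. If $N=2$, each $B_i(x)$ is injective and not surjective. If $N\ge3$, each $[B_i(x)\ B_j(x)]$, $i\ne j$, is injective and not surjective.
\item[H3] For every $x$, no nontrivial linear combination of $f_1(x,\cdot),\dots,f_N(x,\cdot)$ is affine on $\U$.
\end{enumerate}

\begin{remark}
Hypothesis H2 holds whenever $B(x)$ is invertible, for instance when $\dot x_i=a_i(x)+u_i$. Hypothesis H3 holds whenever each $f_i$ depends only on $(x,u_i)$ and, for every $x$, is not affine in $u_i$.
\end{remark}

Let $0<h<1/\rho$ and $\beta_h=1-\rho h$. Take a triangulation of $\Omega$ whose simplices have diameter at most $k$. Let $X$ be its set of nodes and let $\mu_x(z)$, $x\in X$, be the barycentric coordinates of $z\in\Omega$. We only use that
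\begin{equation}\label{weights}
\begin{gathered}
\mu_x(z)\ge0,\qquad\sum_x\mu_x(z)=1,\qquad\sum_x\mu_x(z)\,x=z,\\
\mu_x(x)=1,\qquad \mu_x(z)=0\ \text{ if }|x-z|>k.
\end{gathered}
\end{equation}
A function $W$ on $X$ is extended to $\Omega$ by $I_kW(z)=\sum_x\mu_x(z)W(x)$. The discrete-time model is the case $k=0$, in which $X=\Omega$ and $I_0$ is the identity.

\begin{definition}
A \emph{solution of the scheme} is a pair of bounded Borel maps $V_{h,k}:X\to\R^N$ and $\phi:X\to\U$ such that, for all $y\in X$ and all $i$,
\begin{equation}\label{bellman}
V_{i,h,k}(y)=\max_{v\in\U_i}\Bigl\{hf_i(y,v,\phi_{-i}(y))+\beta_hI_kV_{i,h,k}\bigl(y+hg(y,v,\phi_{-i}(y))\bigr)\Bigr\},
\end{equation}
with the maximum attained at $v=\phi_i(y)$. A function $V:\Omega\to\R^N$ is a \emph{limit of the scheme} if $I_kV_{h,k}\to V$ uniformly along some sequence of solutions with $h\to0$ and $k^2/h\to0$.
\end{definition}

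For $k>0$ this is the fully discrete system of \cite{FGN}. For $k=0$ it says that $\phi$ is a stationary Markovian Nash equilibrium of the discrete-time game.

Let $x\in\Omega$ and let $P$ be an $N\times n$ matrix. The \emph{local game} at $(x,P)$ has action sets $\U_i$ and payoff vector
$$\ell(x,P,u)=f(x,u)+Pg(x,u).$$
A function $V\in C^1$ solves the Hamilton-Jacobi-Bellman system if for each $x$ there is $\phi^*(x)\in\U$ such that, for all $i$,
\begin{equation}\label{HJB}
\rho V_i(x)=\ell_i(x,DV(x),\phi^*(x))=\max_{v\in\U_i}\ell_i(x,DV(x),v,\phi^*_{-i}(x)).
\end{equation}
The minmax levels and the feasible and individually rational payoffs of the local game are
\begin{gather*}
\underline\ell_i(x,P)=\min_{u_{-i}}\max_{v\in\U_i}\ell_i(x,P,v,u_{-i}),\\
\mathcal F(x,P)=\bigl\{z\in\co\ell(x,P,\U):\ z_i\ge\underline\ell_i(x,P)\text{ for all }i\bigr\},
\end{gather*}
where $\co$ denotes the convex hull.

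\begin{definition}
A function $V\in C^1$ is \emph{strict} if $\rho V(x)\in\inte\mathcal F(x,DV(x))$ for every $x\in\Omega$.
\end{definition}

Given $V\in C^1$, we define its defect by
$$d(x,u)=\rho V(x)-\ell(x,DV(x),u).$$
By separation of convex sets, $V$ is strict if and only if
\begin{equation}\label{margins}
\max_{x\in\Omega,\,|\lambda|=1}\ \min_{u\in\U}\lambda\cdot d(x,u)<0,\qquad
\min_{x\in\Omega,\,i}\ \max_{u_{-i}}\ \min_{v\in\U_i}d_i(x,v,u_{-i})>0.
\end{equation}
In particular the strict functions form an open subset of $C^1$.

\section{Analysis of the limits}

The following proposition needs no regularity of the discrete strategies and no structural hypothesis on the game.

\begin{proposition}\label{necessary}
Assume H1. Let $V$ be a limit of the scheme, and suppose that $V$ is differentiable at $x\in\Omega$, relative to $\Omega$, with derivative $P$. Then $\rho V(x)\in\mathcal F(x,P)$.
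\end{proposition}

\begin{proof}
Let $(V_{h,k},\phi)$ run through the approximating sequence. Fix $\tau>0$, let $l=\lfloor\tau/h\rfloor$, and choose a node $y_0$ with $|y_0-x|\le k$. Given $\psi:X\to\U$, let $(y_t)$ be the Markov chain that jumps from $y$ to $y'$ with probability $\mu_{y'}(y+hg(y,\psi(y)))$. It is deterministic if $k=0$. Put $u^t=\psi(y_t)$ and
$$\Delta(\psi)=\mathbb E\Bigl[h\sum_{t<l}\beta_h^tf(y_t,u^t)+\beta_h^lV_{h,k}(y_l)\Bigr]-V_{h,k}(y_0).$$
Iterating \eqref{bellman} gives $\Delta(\phi)=0$, and $\Delta_i(\psi_i,\phi_{-i})\le0$ for every $\psi_i$.

By \eqref{weights}, $y_t-y_0-h\sum_{j<t}g(y_j,u^j)$ is a martingale with increments bounded by $k$. Its second moment at time $l$ is at most $\tau k^2/h\to0$. By Doob's inequality, with probability tending to one, $|y_t-x|\le(M_g+1)\tau$ for all $t\le l$. On this event we may replace $f(y_t,u^t)$ and $g(y_t,u^t)$ by $f(x,u^t)$ and $g(x,u^t)$ with error $O(\tau)$, and $V(y_l)$ by $V(x)+P(y_l-x)$ with error $o(\tau)$. The complementary event does not contribute in the limit, since all the terms are bounded. We also have $\mathbb E(y_l-y_0)=h\sum_{t<l}\mathbb E\,g(y_t,u^t)$ and $\beta_h^l\to e^{-\rho\tau}$. Therefore
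$$\Delta(\psi)=lh\bigl(z(\psi)-\rho V(x)\bigr)+r,\qquad z(\psi)=\frac1l\sum_{t<l}\mathbb E\,\ell(x,P,u^t),$$
where $\limsup_{h\to0}\sup_\psi|r|=o(\tau)$ as $\tau\to0$.

Take first $\psi=\phi$. Since $z(\phi)$ lies in the compact set $\co\ell(x,P,\U)$, letting $h\to0$ and then $\tau\to0$ shows that $\rho V(x)$ lies in this set. Next take $\psi_{-i}=\phi_{-i}$, and let $\psi_i(y)$ maximize $\ell_i(x,P,\cdot,\phi_{-i}(y))$. Then $z_i(\psi)\ge\underline\ell_i(x,P)$, and the same limits give $\rho V_i(x)\ge\underline\ell_i(x,P)$.
\end{proof}

\section{Construction of discrete equilibria}

Until the end of the proof of Theorem \ref{main} we assume H1--H3 and fix a strict function $V$. We look for a solution of the form $V_{h,k}=V+hs$ with $s$ bounded. Define
$$d^h(x,u)=\frac1h\Bigl(V(x)-hf(x,u)-\beta_hV(x+hg(x,u))\Bigr).$$
Then $d^h\to d$ uniformly as $h\to0$. The defect $d$ is continuous, and Lipschitz in $u$ uniformly in $x$. Let $D=1+\max|d|$. Our strategies will send each node $y$ exactly to a node $y^+$, and we shall impose
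\begin{equation}\label{recursion}
y^+=y+hg(y,\phi(y)),\qquad s(y)=\beta_hs(y^+)-d^h(y,\phi(y)).
\end{equation}
The second identity is equivalent to $V_{h,k}(y)=hf(y,\phi(y))+\beta_hV_{h,k}(y^+)$.

All the successors $y^+$ will lie in a sparse set $Y$ of nodes. We arrange $Y$ so that a player who deviates alone cannot reach any other node of $Y$, and we give a low value of $s_i$ to the nodes that player $i$ can reach. The first two propositions below show how to control $s$, and the third one constructs $Y$.

An \emph{Euler path} is a finite sequence $\xi_{t+1}=\xi_t+hg(\xi_t,u^t)$ starting in $\Omega$. It stays in $\Omega$ by H1. We write $\mathbb B(x,r)$ for open balls.

\begin{proposition}\label{steering}
There are finitely many balls $\mathbb B(x_\alpha,r_\alpha)$ covering $\Omega$, vectors $v_\alpha\in\R^n\setminus\{0\}$, a number $\theta>0$ and a compact set $\U^0\subset\inte\U$ with the following property. Let the integer $L$ be large enough, and then let $h$ be small enough. If $x\in\Omega\cap\mathbb B(x_\alpha,2r_\alpha)$, $x'\in\R^n$ and $\zeta\in\R^N$ satisfy
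$$|x'-x-hLv_\alpha|\le\theta Lh,\qquad|\zeta|\le\theta L,$$
then there is an Euler path with controls in $\U^0$ such that $\xi_0=x$, $\xi_L=x'$ and $\sum_{t<L}d(\xi_t,u^t)=\zeta$. In particular $x'\in\Omega$.
\end{proposition}

\begin{proof}
Fix $x_*\in\Omega$ and put $G(u)=(g,d)(x_*,u)\in\R^{n+N}$. If $\pi\cdot g(x_*,\cdot)+\lambda\cdot d(x_*,\cdot)$ is constant, then $\lambda\cdot f(x_*,\cdot)$ is affine. So $\lambda=0$ by H3, and then $\pi=0$ by H2. Hence $\co G(\U)$ has nonempty interior. The projection of this interior on $\R^N$ is the interior of $\co d(x_*,\U)$, which contains $0$. Thus $\co G(\U)$ has an interior point $(v_*,0)$, and we may take $v_*\ne0$.

Choose $\hat u^0,\dots,\hat u^J\in\inte\U$ such that $(v_*,0)$ is interior to the convex hull of the points $G(\hat u^j)$. Write it as a convex combination with positive weights, and perturb the weights linearly. This gives $\theta_*>0$ and continuous functions $\lambda_j(w)\ge0$, with sum one, such that
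$$\sum_j\lambda_j(w)G(\hat u^j)=(v_*,0)+w\qquad\text{for }|w|\le3\theta_*.$$
Let $p:[0,J]\to\inte\U$ be the polygonal line with $p(j)=\hat u^j$. Put $\Lambda_j=\lambda_0+\dots+\lambda_{j-1}$ and
$$u^t(w)=p\Bigl(\sum_{j=1}^J\min\bigl\{1,(t-L\Lambda_j(w))_+\bigr\}\Bigr),\qquad 0\le t<L.$$
These controls are continuous in $w$, and $u^t(w)=\hat u^j$ for at least $L\lambda_j(w)-3$ values of $t$. Consequently $L^{-1}\sum_tG(u^t(w))=(v_*,0)+w+O(1/L)$.

Let $\xi_t$ be the Euler path with these controls that starts at $x\in\Omega\cap\mathbb B(x_*,2r_*)$, and set
$$\Phi(w)=\frac1L\sum_{t<L}(g,d)(\xi_t,u^t(w))-(v_*,0).$$
If $r_*$ is small, $L$ is large and $Lh$ is small, then $|\Phi(w)-w|\le\theta_*$ for $|w|\le3\theta_*$. Brouwer's theorem, applied to $w\mapsto w_0+w-\Phi(w)$, shows that $\Phi$ takes every value $w_0$ with $|w_0|\le2\theta_*$. We use this with $w_0=\bigl((x'-x)/(hL)-v_*,\,\zeta/L\bigr)$. Finally, we cover $\Omega$ by finitely many of the balls $\mathbb B(x_*,r_*)$, and take for $\theta$ the least $\theta_*$ and for $\U^0$ the union of the polygonal lines.
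\end{proof}

We measure the size of $s\in\R^N$ by
$$\omega(s)=\begin{cases}\max\{|s_1|,|s_2|\}&\text{if }N=2\text{ and }s_1,s_2\le0,\\ |s|&\text{otherwise.}\end{cases}$$
This function is $1$-Lipschitz, and $|s_i|\le\omega(s)\le|s|\le\sqrt2\,\omega(s)$. The next proposition gives an action that reduces $\omega$, and from which player $i$ does not wish to deviate if a deviation leads to $s_i=-R$.

\begin{proposition}\label{rule}
There are $\eta\in(0,1)$, $R_0>0$ and a finite set $\U^1\subset\inte\U$ such that the following holds for every large enough $R$. For each $x\in\Omega$ and each $s$ with $\omega(s)\le R$ there is $u=\kappa(x,s)\in\U^1$ with
\begin{gather}
\omega(s+d(x,u))\le\max\{\omega(s),R_0\}-\eta,\label{descent}\\
s_i+d_i(x,v,u_{-i})\ge-R+\eta\qquad\text{for all $i$ and all }v\in\U_i.\label{incentive}
\end{gather}
The map $\kappa$ can be taken Borel.
\end{proposition}

\begin{proof}
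Let $\U^1$ be a product of fine finite nets of the sets $\inte\U_i$. By \eqref{margins} there is $\eta\in(0,1)$ such that, at every $x$:
\begin{enumerate}
\item[(i)] for each unit vector $\lambda$, some $u\in\U^1$ satisfies $\lambda\cdot d(x,u)\le-4\eta$;
\item[(ii)] for each $i$, some $u\in\U^1$ satisfies $d_i(x,v,u_{-i})\ge4\eta$ for all $v\in\U_i$.
\end{enumerate}
If $N=2$, one profile satisfies (ii) for both players, because the two conditions concern different components of $u$. Put $R_1=D^2/(2\eta)$ and $R_0=R_1+D+\eta$, and let $R\ge R_0$.

\emph{Case 1: $N=2$ and $s_1,s_2\le-D$.} Use the profile that satisfies (ii) for both players. Both coordinates of $s$ increase by at least $4\eta$ and remain nonpositive, which gives \eqref{descent}. Inequality \eqref{incentive} follows from $s_i\ge-R$.

Outside Case 1 we have $|s|^2\le\omega(s)^2+D^2$, so $|s|\le\omega(s)+\eta$ when $\omega(s)\ge R_1$. If in addition $s\cdot d(x,u)\le-3\eta|s|$, then
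\begin{equation}\label{euclid}
\omega(s+d(x,u))\le|s+d(x,u)|\le|s|-3\eta+\frac{D^2}{2|s|}\le\omega(s)-\eta.
\end{equation}

\emph{Case 2: Case 1 fails and $s_i\ge-R+D+\eta$ for all $i$.} Every $u$ satisfies \eqref{incentive}. If $\omega(s)<R_1$, every $u$ satisfies \eqref{descent}. Otherwise use (i) with $\lambda=s/|s|$, and \eqref{euclid}.

\emph{Case 3: Case 1 fails and $s_i<-R+D+\eta$ for some $i$.} Here $\omega(s)\ge R_1$ and
$$\sum_{j\ne i}s_j^2\le(R+\eta)^2-(R-D-\eta)^2=O(R).$$
So $s/|s|=-\mathbf e_i+O(R^{-1/2})$. Use the profile given by (ii) for player $i$. For large $R$ it satisfies $s\cdot d(x,u)\le-3\eta|s|$, and \eqref{euclid} applies. Inequality \eqref{incentive} holds for $i$ by (ii), and for $j\ne i$ because $s_j=O(\sqrt R)$.

Choosing in each case the first suitable element of $\U^1$ makes $\kappa$ Borel.
\end{proof}

We now fix $L$ and then $R$, large enough for Propositions \ref{steering} and \ref{rule}, and such that
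\begin{equation}\label{constants}
\theta L\ge2R_0+1,\qquad L\min_\alpha|v_\alpha|\ge2,\qquad R\ge R_0+(L+1)D+2.
\end{equation}
Let $\mathcal E(x)$ be the family of the ranges of $B_1(x)$ and $B_2(x)$ if $N=2$, and of the matrices $[B_i(x)\ B_j(x)]$, $i\ne j$, if $N\ge3$. By H2 these are proper subspaces that depend continuously on $x$. Let $b$ be the maximum of $|B_i(x)(v-v')|$ over all $x$, $i$ and $v,v'\in\U_i$, and put $C_0=2b+2$.

\begin{proposition}\label{skeleton}
For every $\varepsilon>0$ there is $\sigma\in(0,1)$ such that, if $h$ and $k/h$ are small enough, there are a finite set $Y\subset X$ and maps $y\mapsto y^+\in Y$, $\phi:Y\to\U$ and $s:Y\to\R^N$ that satisfy \eqref{recursion} and the following conditions.
\begin{enumerate}
\item[(a)] For every $y\in Y$ we have $\omega(s(y))\le R-\eta/2$ and
\begin{equation}\label{incentive2}
s_i(y)+d_i^h(y,v,\phi_{-i}(y))\ge-R+\eta/2\qquad\text{for all $i$ and all }v\in\U_i.
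\end{equation}
\item[(b)] If $\xi\in\Omega$ and $\omega(\bar s)\le R-\eta$, there is $y\in Y$ with $|y-\xi|\le\varepsilon h$ and $|s(y)-\bar s|\le\varepsilon$.
\item[(c)] If $y,y'\in Y$ and $0<|y-y'|\le C_0h$, then $\dist(y'-y,E)\ge\sigma h$ for all $E\in\mathcal E(y)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Put
$$T=L+\lceil R/\eta\rceil,\qquad\chi=\exp\bigl(-\rho\min_\alpha r_\alpha/M_g\bigr)<1,$$
and let $\varepsilon_2=\min\{\varepsilon/2,\eta/4\}$ and $\varepsilon_1=(1-\chi)\varepsilon_2/2$.

\emph{Step 1: moving a path onto the mesh.} A \emph{plan} is an Euler path $\xi_0,\dots,\xi_l$, $l\le T$, with controls $u^t\in\U^0\cup\U^1$, together with vectors $s^t$ such that $s^{t+1}=s^t+d(\xi_t,u^t)$ and $\omega(s^t)\le R$. Suppose that nodes $y_t$ satisfy $|y_t-\xi_t|\le\delta h$. For small $h$ we then have $|(y_{t+1}-y_t)/h-g(y_t,u^t)|\le3\delta$. The matrix $B$ has a continuous right inverse, and $\U^0\cup\U^1$ is a compact subset of $\inte\U$. So, if $\delta$ is small, there are $\tilde u^t\in\U$ with
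$$y_{t+1}=y_t+hg(y_t,\tilde u^t),\qquad|\tilde u^t-u^t|\le C\delta.$$
Set $\phi(y_t)=\tilde u^t$ for $t<l$, and run \eqref{recursion} backward from the value $s^l$ at $y_l$. Each step adds an error of at most $C\delta+o(1)$ as $h\to0$. We fix $\delta\le\min\{1,\varepsilon/2\}$ so that, for small $h$, every plan satisfies
\begin{equation}\label{transfer}
|s(y_t)-s^t|\le\varepsilon_1,\qquad|d^h(y_t,v,\tilde u^t_{-i})-d(\xi_t,v,u^t_{-i})|\le\varepsilon_1
\end{equation}
for all $t<l$, all $i$ and all $v\in\U_i$.

\emph{Step 2: choosing the nodes.} Let $\Xi$ be a maximal $\delta h$-separated subset of $\Omega$, and let $\mathcal S$ be a finite $\delta$-net in $\{\omega\le R-\eta\}$. Below, each point of $\Xi$ is the origin of at most one plan for each index $\alpha$ and one for each element of $\mathcal S$. The set $Y$ consists of the nodes placed along these plans. Each such node is within $(TM_g+1)h$ of the origin of its plan. Hence a ball of radius $(C_0+1)h$ contains at most $Q$ of them, where $Q$ is independent of $h$, of $k$ and of all later choices.

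We place the nodes one at a time. Suppose that a new node is needed within $\delta h$ of $\xi\in\Omega$. The set $\Omega\cap\mathbb B(\xi,\delta h/2)$ has volume at least $c(\delta h)^n$. Consider the sets
$$\{z:\dist(z-y,E)\le3\sigma h\},$$
where $y$ is an earlier node in $\mathbb B(\xi,(C_0+1)h)$ and $E\in\mathcal E(y)$. They cover a volume at most $CQ\sigma\delta^{n-1}h^n$ of $\mathbb B(\xi,\delta h/2)$. Fix $\sigma\le\delta/2$ so small that some $z\in\Omega\cap\mathbb B(\xi,\delta h/2)$ is not covered, and choose a node $y'$ with $|y'-z|\le k\le\sigma h$. Then $\dist(y'-y,E)\ge2\sigma h$ for all these $y$ and $E$. In particular $y'$ is new. Since $\mathcal E$ is continuous, for small $h$ the same bound holds with $\sigma h$ for $E\in\mathcal E(y')$. This proves (c).

\emph{Step 3: hubs.} A \emph{hub} is a pair $(\xi,\alpha)$ with $\xi\in\Xi\cap\mathbb B(x_\alpha,2r_\alpha)$. Place one node within $\delta h$ of $\xi$ for each hub. We define the successor $(\xi',\alpha')$ of a hub as follows. The point $\xi+hLv_\alpha$ lies in $\Omega$ by Proposition \ref{steering}, and we take $\xi'\in\Xi$ within $\delta h$ of it. If $\xi'\in\mathbb B(x_\alpha,2r_\alpha)$, we keep $\alpha'=\alpha$. Otherwise we choose $\alpha'$ with $\xi'\in\mathbb B(x_{\alpha'},r_{\alpha'})$. For any $|\zeta|\le1$, Proposition \ref{steering} gives a plan of $L$ steps from $\xi$ to $\xi'$ with $s^0=0$ and $s^L=\zeta$. We call it a \emph{link}. When a link is moved onto the mesh, its ends go to the nodes of the two hubs and its other points go to new nodes.

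The successor map has no short cycles. Indeed, by \eqref{constants}, $v_\alpha\cdot\xi$ increases strictly as long as $\alpha$ is unchanged, so every cycle contains a change of index. After a change to $\alpha$, the point must travel a distance at least $r_\alpha$ before the next change. A link moves it by at most $LM_gh$. Hence every cycle of $p$ hubs satisfies
\begin{equation}\label{long}
\beta_h^{pL}\le\chi.
\end{equation}

Consider a cycle $H_0\to\dots\to H_p=H_0$. Give $H_p$ the provisional value $\hat s_p=0$. For $j=p-1,\dots,0$, choose a link from $H_j$ to $H_{j+1}$ with $\zeta=\hat s_{j+1}$ and move it onto the mesh. Step 1 gives provisional values along the link, and a value $\hat s_j$ at $H_j$ with $|\hat s_j|\le\varepsilon_1$. The nodes and controls of the cycle are now fixed, and \eqref{recursion} has a unique periodic solution $s$ on it. At the node that lies $m$ steps before $H_p$, this solution differs from the provisional value by $\beta_h^ms(H_0)$. In particular $s(H_0)=\hat s_0+\beta_h^{pL}s(H_0)$, and \eqref{long} gives $|s(H_0)|\le\varepsilon_1/(1-\chi)$. So the values on the cycle are within $\varepsilon_2$ of the planned ones.

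We treat the other hubs by induction on their distance to a cycle. For each one we use a link whose final value $\zeta$ is the value of $s$ already assigned to its successor. Then $|s|\le\varepsilon_2\le1$ at every hub.

\emph{Step 4: entry paths.} For each $(\xi,\bar s)\in\Xi\times\mathcal S$, start a plan with $\xi_0=\xi$ and $s^0=\bar s$. Use the controls $\kappa(\xi_t,s^t)$ until $\omega(s^t)\le R_0$. By \eqref{descent} this takes at most $\lceil R/\eta\rceil$ steps. At that time choose $\alpha$ with $\xi_t\in\mathbb B(x_\alpha,r_\alpha)$, and a hub $H$ whose point is within $\delta h$ of $\xi_t+hLv_\alpha$. Since $|s(H)-s^t|\le1+\sqrt2R_0\le\theta L$, Proposition \ref{steering} extends the plan by $L$ steps so that it ends at the point of $H$ with the value $s(H)$. Move this plan onto the mesh, using the node of $H$ at the end and new nodes elsewhere. The first nodes of these plans give (b).

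It remains to check (a). Every step of every plan satisfies $\omega(s^t)\le R-\eta$ and \eqref{incentive}. For the steps governed by $\kappa$ this is Proposition \ref{rule}. For the other steps it follows from $|s^t|\le1+LD$ and \eqref{constants}. The actual values of $s$ and $d^h$ are within $\varepsilon_2\le\eta/4$ of the planned ones, and (a) follows.
\end{proof}

We can now prove the main result of the paper.

\begin{theorem}\label{main}
Assume H1--H3 and let $V$ be strict. There are $c,C>0$ such that, for every $h\le c$ and every triangulation with $k\le ch$, and also for $k=0$, the scheme \eqref{bellman} has a solution with
$$\sup_\Omega|I_kV_{h,k}-V|\le Ch.$$
For this solution $\phi_i(y)$ is the unique maximizer in \eqref{bellman}, for every $y$ and $i$.
\end{theorem}

\begin{proof}
Let $\eta'=\eta/(2\sqrt N)$. We choose a small $\varepsilon$, take $\sigma$ and $Y$ from Proposition \ref{skeleton}, and then choose $\gamma\le\sigma/5$, $\tau\le\gamma$ and $c$, in this order, each small enough for what follows.

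\emph{Step 1: the regions reached by deviations.} For $y\in Y$ define
\begin{gather*}
Z(y)=\{x:|x-y|\le\gamma h\},\\
A_i(y)=\bigl\{x:\dist\bigl(x,\,y+hB_i(y)(\U_i-\U_i)\bigr)\le\tau h\bigr\}.
\end{gather*}
These sets have two properties.
\begin{enumerate}
\item[(P1)] If $y\ne y'$, then $Z(y')$ meets neither $Z(y)$ nor any $A_i(y)$.
\item[(P2)] If $N\ge3$ and $i\ne j$, then $A_i(y)\cap A_j(y')$ is empty for $y\ne y'$, and is contained in $Z(y)$ for $y=y'$.
\end{enumerate}
Indeed, for $y\ne y'$ a common point would give $|y-y'|\le C_0h$ and $\dist(y'-y,E)\le2\gamma h+O(h^2)$ for some $E\in\mathcal E(y)$. This contradicts Proposition \ref{skeleton}(c). A point of $A_i(y)\cap A_j(y)$ is within $\tau h$ of two points $y+hB_i(y)w$ and $y+hB_j(y)w'$, so $|B_i(y)w-B_j(y)w'|\le2\tau$. By H2, $|w|\le C\tau$, and the point lies in $Z(y)$ if $\tau/\gamma$ is small.

\emph{Step 2: the remaining nodes.} Put $q^i=-R\mathbf e_i$ if $N\ge3$, and $q^1=q^2=(-R,-R)$ if $N=2$. To each $x\in X\setminus Y$ we assign the target
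$$\bar s(x)=\begin{cases}s(y)-\eta'\one&\text{if }x\in Z(y)\text{ for some }y\in Y,\\ q^i&\text{if $x$ lies in no $Z(y)$ and in some }A_i(y),\\ q^1&\text{otherwise.}\end{cases}$$
This is well defined by (P1) and (P2), and $\omega(\bar s(x))\le R$. Let $u=\kappa(x,\bar s(x))$. By \eqref{descent} and Proposition \ref{skeleton}(b) there is $x^+\in Y$ with
$$|x^+-x-hg(x,u)|\le\varepsilon h,\qquad|s(x^+)-\bar s(x)-d(x,u)|\le\varepsilon.$$
We take the first such node in a fixed ordering of $Y$. Using the right inverse of $B$, we correct $u$ by $O(\varepsilon)$ to a profile $\phi(x)\in\U$ that sends $x$ exactly to $x^+$. We then define $s(x)$ by \eqref{recursion}. These definitions are Borel when $k=0$. The errors introduced are $O(\varepsilon)+o(1)$ as $h\to0$. So, for small $\varepsilon$ and $h$, we have $|s(x)-\bar s(x)|\le\eta'/4$, and \eqref{incentive} shows that \eqref{incentive2} holds at $x$.

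Thus \eqref{recursion} and \eqref{incentive2} hold at every node. Let $y\in Y$, and let $x\ne y$ be a node in $A_i(y)$. By (P1), $x\notin Y$, and $x$ lies in no $Z(y')$ with $y'\ne y$. Since $s_i(y)\ge-R+\eta/2\ge-R+\eta'$, we obtain
\begin{equation}\label{low}
s_i(x)\le s_i(y)-\tfrac34\eta',\qquad\text{and}\qquad s_i(x)\le-R+\tfrac14\eta'\ \text{ if }x\notin Z(y).
\end{equation}

\emph{Step 3: verification.} Set $V_{h,k}=V+hs$ on $X$. The error bound holds because $s$ is bounded independently of $h$ and $k$, and $|I_kV-V|\le Ck$. By \eqref{recursion}, the expression in braces in \eqref{bellman} equals $V_{i,h,k}(y)$ at $v=\phi_i(y)$. Let $v\ne\phi_i(y)$, and let $\Gamma$ be the value of that expression at $v$ minus $V_{i,h,k}(y)$. The deviation leads to the point
$$z=y^++hB_i(y)(v-\phi_i(y)).$$
Since $B_i(y)=B_i(y^+)+O(h)$, every node $x$ with $\mu_x(z)>0$ lies in $A_i(y^+)$ if $c$ is small. We may also assume $k\le\gamma h$. Put $m=1-\mu_{y^+}(z)$.

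Suppose first that $|z-y^+|>2\gamma h$. Then $m=1$, and none of these nodes lies in $Z(y^+)$. By \eqref{incentive2} and \eqref{low},
\begin{align*}
\frac\Gamma h&=-d_i^h(y,v,\phi_{-i}(y))-s_i(y)+\beta_h\sum_x\mu_x(z)s_i(x)+\frac{\beta_h}h(I_kV_i-V_i)(z)\\
&\le-\frac\eta2+\frac{\eta'}4+\rho hR+C\frac kh\le-\frac{\eta'}2.
\end{align*}

Suppose now that $|z-y^+|\le2\gamma h$. The nodes with $\mu_x(z)>0$ are within $3\gamma h$ of $y^+$. By the injectivity of $B_i$ and \eqref{weights},
$$h|v-\phi_i(y)|\le C|z-y^+|\le3C\gamma hm.$$
In particular $m>0$. Using \eqref{low} and the Lipschitz continuity of $f$ and $V$,
\begin{align*}
\Gamma&=h\bigl(f_i(y,v,\phi_{-i}(y))-f_i(y,\phi(y))\bigr)\\
&\qquad+\beta_h\sum_{x\ne y^+}\mu_x(z)\Bigl(V_i(x)-V_i(y^+)+h\bigl(s_i(x)-s_i(y^+)\bigr)\Bigr)\\
&\le\bigl(C'\gamma-\tfrac34\beta_h\eta'\bigr)hm,
\end{align*}
where $C'$ depends only on the game and on $V$. For small $\gamma$ and $h$, both cases give
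\begin{equation}\label{loss}
\Gamma\le-\tfrac12\eta'hm<0.
\end{equation}
This proves \eqref{bellman} and the uniqueness of the maximizer.
\end{proof}

\begin{remark}\label{stable}
Suppose that the nodal values are perturbed by less than $\eta'h/4$ in the maximum norm. The advantage of $v$ over $\phi_i(y)$ then changes by less than $\eta'hm/2$. By \eqref{loss}, $\phi_i(y)$ is still the unique best reply to $\phi_{-i}(y)$. Value iteration with best replies, started from $\phi$ and the perturbed values, therefore keeps the strategies $\phi$ and returns to $V_{h,k}$ with contraction factor $\beta_h$.
\end{remark}

Together with Proposition \ref{necessary}, Theorem \ref{main} identifies the interior of the set of $C^1$ limits.

\begin{theorem}\label{characterization}
Assume H1--H3 and let $V\in C^1$. The following statements are equivalent.
\begin{enumerate}
\item[(a)] $\rho V(x)\in\inte\mathcal F(x,DV(x))$ for every $x\in\Omega$.
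\item[(b)] The conclusion of Theorem \ref{main} holds for every function in a $C^1$ neighborhood of $V$, with constants that may depend on the function.
\item[(c)] $V+\zeta$ is a limit of the scheme for every small enough constant $\zeta\in\R^N$.
\end{enumerate}
Moreover, every uniform limit of strict functions is a limit of the scheme.
\end{theorem}

\begin{proof}
The strict functions form an open set, so (a) implies (b) by Theorem \ref{main}. Clearly (b) implies (c). If (c) holds, Proposition \ref{necessary} gives $\rho V(x)+\rho\zeta\in\mathcal F(x,DV(x))$ for all $x$ and all small $\zeta$, which is (a). The last assertion follows from Theorem \ref{main} by a diagonal argument.
\end{proof}

We give three sources of strict functions. The first is a classical equilibrium.

\begin{corollary}\label{classical}
Assume H1--H3, with $f$ continuously differentiable in $u$. Let $V\in C^1$ solve \eqref{HJB}. Suppose that, for every $x$, each $\phi_i^*(x)$ is the unique maximizer in \eqref{HJB} and lies in $\inte\U_i$, and that the matrix $D_u\ell(x,DV(x),\phi^*(x))$ has rank $N$. Then $V$ is strict. Hence $V$, and every function close enough to it in $C^1$, is approximated to order $h$ by solutions of the scheme when $h$ and $k/h$ are small.
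\end{corollary}

\begin{proof}
By the rank condition, $\ell(x,DV(x),\U)$ contains a neighborhood of $\rho V(x)$. Row $i$ of $D_u\ell$ is nonzero, and its $u_i$ block vanishes by optimality. By Danskin's theorem, the function $u_{-i}\mapsto\max_v\ell_i(x,DV(x),v,u_{-i})$ has a nonzero derivative at the interior point $\phi^*_{-i}(x)$. So $\underline\ell_i(x,DV(x))<\rho V_i(x)$.
\end{proof}

For two players, the rank condition only says that the action of each has a first order effect on the local payoff of the other. If the local games have unique Nash equilibria, the limits $V+\zeta$ with small $\zeta\ne0$ violate \eqref{HJB} at every point.

The second source is the payoff of a feedback, which need not be an equilibrium.

\begin{corollary}\label{plans}
Assume H1 and H2, and let each $f_i=f_i(x,u_i)$ be strictly concave in $u_i$. Let $\psi:\Omega\to\inte\U$ be continuous, and let $V\in C^1$ satisfy
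$$\rho V_i(x)=\ell_i(x,DV(x),\psi(x))>\underline\ell_i(x,DV(x))\qquad\text{for all $x$ and $i$}.$$
Then $V-\zeta\one$ is strict for all small $\zeta>0$, and $V$ is a limit of the scheme.
\end{corollary}

\begin{proof}
Hypothesis H3 holds. Choose $w_i\ne0$ such that $\psi_i(x)\pm w_i\in\U_i$ for all $x$. For $j\ne i$ the function $\ell_j$ is affine in $u_i$. So the average of $\ell$ over the two profiles $(\psi_i(x)\pm w_i,\psi_{-i}(x))$ is $\rho V(x)-c_i(x)\mathbf e_i$, where $c_i(x)\ge c>0$ by strict concavity and compactness. If $0<N\rho\zeta<c$, the point $\rho V(x)-\rho\zeta\one$ is interior to the simplex spanned by these $N$ points and $\rho V(x)$. The strict minmax inequalities persist for small $\zeta$.
\end{proof}

The third source gives existence under conditions on the data alone.

\begin{corollary}\label{impatient}
Assume H1 and H2, and let $f_i(x,u)=F_i(x)+r_i(u_i)$, where $F\in C^1$ and $r_i$ has a unique maximizer $\bar u_i$, which lies in $\inte\U_i$. Suppose that for each $x$ and $i$ there is $j\ne i$ with $B_j(x)^T\nabla F_i(x)\ne0$. Then for every large enough $\rho$ there is a strict function. For such $\rho$ the scheme has solutions whenever $h$ and $k/h$ are small.
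\end{corollary}

\begin{proof}
No $r_i$ is affine, so H3 holds. Normalize $r_i(\bar u_i)=0$. By compactness there is $\theta>0$ such that, for each $x$ and $i$, some $u_{-i}$ satisfies
\begin{equation}\label{harm}
\nabla F_i(x)\cdot\bigl(g(x,\bar u)-g(x,\bar u_i,u_{-i})\bigr)\ge4\theta.
\end{equation}
Choose $W\in C^1$ such that $\theta_i(x):=\nabla F_i(x)\cdot g(x,\bar u)-W_i(x)$ lies in $[\theta,3\theta]$ for all $x$ and $i$. The defect of $V=F/\rho+W/\rho^2$ satisfies
$$\rho\,d_i(x,u)=-\rho\,r_i(u_i)+\nabla F_i(x)\cdot\bigl(g(x,\bar u)-g(x,u)\bigr)-\theta_i(x)+O(1/\rho).$$
The minimum over $v$ of $-\rho r_i(v)-\nabla F_i(x)\cdot B_i(x)(v-\bar u_i)$ tends to zero as $\rho\to\infty$, uniformly in $x$. With $u_{-i}$ as in \eqref{harm} we get $\rho\,d_i(x,v,u_{-i})\ge\theta-o(1)$ for all $v$. This is the second inequality in \eqref{margins}.

For the first one, let $|\lambda|=1$ and $\epsilon_0=1/(6N^{3/2})$. If $\lambda_i\le-\epsilon_0$ for some $i$, take $u=(\hat u_i,\bar u_{-i})$ with a fixed $\hat u_i\ne\bar u_i$. Then $\lambda\cdot d=\lambda_i|r_i(\hat u_i)|+O(1/\rho)$, which is negative for large $\rho$. Otherwise some $\lambda_j\ge N^{-1/2}$, and $u=\bar u$ gives $\rho\,\lambda\cdot d\le-\theta N^{-1/2}+3N\theta\epsilon_0+O(1/\rho)$, which is also negative for large $\rho$.
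\end{proof}

\section{Examples}

In both examples $N=2$, and $j$ denotes the opponent of $i$.

\subsection{A linear-state game}

Let $\Omega=[-1,1]^2$, $\U_i=[-1,1]$, $\dot x_i=-x_i+u_i$ and $f_i=(1+\rho)x_j-u_i^2/2$. For the functions $V_i=x_j+\zeta_i$ the local game has
$$\ell_i=\rho x_j+u_j-u_i^2/2,\qquad\underline\ell_i=\rho x_j-1.$$
Among these functions only $\zeta=0$ solves \eqref{HJB}, with $\phi^*=0$. The four profiles $(\pm1,\pm1)$ show that $V$ is strict whenever $\rho\zeta\in(-1,1/2)^2$. So the limits of the scheme include the whole range from the minmax payoffs, $\rho\zeta=-\one$, to the cooperative payoffs, $\rho\zeta=\one/2$.

\subsection{A transboundary pollution problem}

We turn to the game of \cite{FrutosMartin} that is used as a test in \cite{FGN}. After a rescaling of the stocks it reads
$$\dot x_i=\nu(x_j-x_i)-c_0x_i+u_i,\qquad f_i=r(u_i)-\frac\varphi2x_i^2,\qquad r(v)=v\Bigl(A-\frac v2\Bigr),$$
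with positive constants $\nu$, $c_0$, $\varphi$ and $A$. We take $\U_i=[0,M]$ and $\Omega=[0,K]^2$ with $K\ge M/c_0$. Then H1--H3 hold. In \cite{FGN} the parameters are $A=c_0=1/2$ and the results are shown on $[0,2]^2$. The largest cap that leaves this square invariant is $M=1=2A$, and it is covered by part (a) below.

Let $w_i$ be the value of player $i$'s control problem when the opponent emits $M$ forever.

\begin{theorem}\label{pollution}
Let $\rho,\nu,c_0,\varphi,A$ be arbitrary positive numbers.
\begin{enumerate}
\item[(a)] Let $M\ge2A$ and $K\ge M/c_0$. For all small $\zeta>0$ the function $w+\zeta\one$ is strict and violates \eqref{HJB} at every point. In particular the scheme has solutions whenever $h$ and $k/h$ are small, and $w$ is one of its limits.
\item[(b)] Let $\bar u\in(0,\infty)^2$. If $M$ is large enough and $K\ge M/c_0$, the payoff of the constant emissions $\bar u$ is a limit of the scheme.
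\item[(c)] Let $M>2A$ and let $K$ be large enough. Whenever $h$ and $k/h>0$ are small, the scheme has a solution whose piecewise affine strategies $I_k\phi$ are not an $\epsilon$-Nash equilibrium of \eqref{game} for $\epsilon=|r(M)|/(2\rho)$. More precisely, from the state $(K,K)$ player 1 gains more than $\epsilon$ by emitting nothing.
\end{enumerate}
\end{theorem}

\begin{proof}
The fundamental matrix of the dynamics has the entries
$$E_{ii}(t)=\tfrac12e^{-c_0t}(1+e^{-2\nu t})>E_{ij}(t)=\tfrac12e^{-c_0t}(1-e^{-2\nu t})>0,\qquad t>0.$$
For fixed open-loop controls, the payoff $J_i$ is a function of the initial state with
\begin{equation}\label{gradient}
-\partial_lJ_i=\varphi\int_0^\infty e^{-\rho t}x_i(t)E_{il}(t)\,dt,\qquad l=1,2.
\end{equation}

(a) Let $u_j\equiv M$. The payoff $J_i$ is jointly concave in the initial state $x\in\R^2$ and in the control $u_i(\cdot)$. So $w_i$ is concave, and an optimal control exists by weak compactness. Also, $J_i$ is an affine function of $x$ plus a quadratic form that does not depend on the control. So $w_i$ is semiconvex as well. Hence $w_i$ is $C^1$, and its gradient is given by \eqref{gradient} along an optimal path. For $x\in\Omega$ we have $x_i(t)>0$ for $t>0$. Writing $\pi_{il}=-\partial_lw_i$, we obtain $\pi_{ii}>\pi_{ij}>0$ on $\Omega$.

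The Hamilton-Jacobi-Bellman equation of the control problem now gives
$$\rho w_i=\max_v\ell_i(x,Dw,v,M)=\underline\ell_i(x,Dw).$$
Therefore
\begin{equation}\label{localpollution}
\ell_i(x,Dw,u)-\rho w_i=\pi_{ij}(M-u_j)-\Delta_i(u_i),
\end{equation}
where $\Delta_i(v)\ge0$ is the amount by which $r(v)-\pi_{ii}v$ falls short of its maximum on $[0,M]$. The function $\Delta_i$ vanishes only at $b_i=(A-\pi_{ii})_+<M$. Since $r(0)=0\ge r(M)$, we have $\Delta_i(M)\ge\pi_{ii}M>\pi_{ij}M$.

At the profiles $(b_1,M)$, $(M,b_2)$ and $(b_1,b_2)$, the vector \eqref{localpollution} thus has the signs $(0,-)$, $(-,0)$ and $(+,+)$. The triangle with these vertices contains a disc around the origin, and by compactness its radius can be taken independent of $x$. So $w+\zeta\one$ is strict for small $\zeta>0$. The only Nash equilibrium of the local game is $(b_1,b_2)$, and there $\ell_i-\rho(w_i+\zeta)=\pi_{ij}(M-b_j)-\rho\zeta>0$ for small $\zeta$. Hence \eqref{HJB} fails everywhere.

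(b) Let $V$ be the payoff of $\bar u$. It is a quadratic polynomial, independent of $M$ and $K$, and $\rho V=\ell(x,DV,\bar u)$. By \eqref{gradient}, the functions $\pi_{il}=-\partial_lV_i$ are affine, with positive coefficients and positive constant term. So $\pi_{ij}\ge c(1+\pi_{ii})$ on $[0,\infty)^2$ for some $c>0$. For all $v\ge0$,
$$\rho V_i-\ell_i(x,DV,v,M)\ge r(\bar u_i)-\frac{A^2}2-\pi_{ii}\bar u_i+\pi_{ij}(M-\bar u_j).$$
For large $M$ the right side is positive on $[0,\infty)^2$, and Corollary \ref{plans} applies.

(c) Put $S=x_1+x_2$, $S_0=(2M+1)/c_0$ and $T_K=c_0^{-1}\log(2K/S_0)$. We have $\dot S=-c_0S+u_1+u_2$. So every trajectory from $(K,K)$ satisfies $\dot S\le-1$ on $[0,T_K]$, and $S\le2S_0$ afterward. The payoff earned after time $T_K$ is thus at most $C_1e^{-\rho T_K}$ in absolute value, with $C_1$ independent of $K$ and of the controls. Fix $K$ so large that
\begin{equation}\label{gap}
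\frac{|r(M)|}\rho\bigl(1-e^{-\rho T_K}\bigr)-2C_1e^{-\rho T_K}>\frac{3|r(M)|}{4\rho}.
\end{equation}

We apply the construction of Section 4 to a strict function $V=w+\zeta\one$. For small $\alpha>0$, \eqref{localpollution} gives $d_i(x,v,M-\alpha)\ge\rho\zeta/2$ for all $x$ and $v$. So, with $\eta\le\rho\zeta/8$, we may use the profile $(M-\alpha,M-\alpha)$ in Case 1 of Proposition \ref{rule}. In the proof of Theorem \ref{main}, take $\varepsilon$ so small that the corrections to this profile are at most $\alpha$, and take $\gamma\le\alpha\sigma$. Every node outside the sets $Z(y)$ has the target $(-R,-R)$. Therefore $I_k\phi$ takes values in $[M-2\alpha,M]^2$ outside the closed discs of radius $2\gamma h$ centered at the points of $Y$.

These centers are $\sigma h$-separated. During $[0,T_K]$ the closed-loop trajectory from $(K,K)$ thus meets at most $C(1+M_gT_K/(\sigma h))$ discs. It spends a total time at most $6\gamma h$ in each, because $\dot S\le-1$. Hence its controls differ from $(M,M)$ by $O(\alpha)$ in $L^1(0,T_K)$. Player 1's payoff on $[0,T_K]$ is then within $O(\alpha)$ of the payoff under the constant profile $(M,M)$.

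Suppose that player 1 emits nothing instead. Whatever the opponent does, the stock $x_1$ is nonnegative and no larger than under $(M,M)$, and the term $r(M)<0$ is replaced by $0$. By \eqref{gap} the total gain exceeds $3|r(M)|/(4\rho)-O(\alpha)$. This is more than $\epsilon$ for small $\alpha$.
\end{proof}

Part (c) is compatible with the $\epsilon$-Nash theorem of \cite{FGN}, in which the admissible mesh size depends on the Lipschitz constant of the computed strategies. It shows that some hypothesis of that kind is necessary, already for the pollution model considered there.

\section{Concluding remarks}

Under H1--H3, the interior of the set of $C^1$ limits of the semi-Lagrangian scheme consists exactly of the strict functions. When one strict function exists, the scheme has pure solutions for all small $h$ and $k/h$, and its first order limits contain an open subset of $C^1$. A zero Bellman residual, unique best replies and first order convergence of the values therefore do not certify that the limit solves the Hamilton-Jacobi-Bellman system. A further check is needed, such as the bound on the strategies used in \cite{FGN}.

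The results have the following limits. They concern the convergence of the values, and the strategies we construct vary on the scale of the mesh. We do not claim that an iteration started from smooth data finds these solutions, only that they are stable in the sense of Remark \ref{stable}. We do not decide in general which functions that touch the boundary of $\mathcal F$, or are not $C^1$, are limits. Hypothesis H2 excludes games with a scalar state, such as the Lanchester duopoly. Finally, the construction needs $k/h$ to be small. The opposite regime may behave differently: for a class of finite horizon games on a fixed finite state space, symmetric equilibria are unique when the time step is small \cite{Hofer}.

\end{document}
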